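\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\step}[1]{\medskip\noindent\underline{\textit{#1}}\par\nopagebreak\smallskip}
\allowdisplaybreaks

\begin{document}

\title{Testing a distance-based intensity model for Poisson point processes when the faults are not mapped}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The intensity of a point pattern is often modelled as an unknown function, the link, of the distance to a set such as a network of geological faults. Existing goodness-of-fit tests take that set as known, although maps are incomplete. We consider a Poisson process on the unit square with intensity of order $m$. Of the set we assume only that it lies in the square and meets at most $Lr^{-D}$ dyadic squares of each side $r$, for given $L$ and $1\le D<2$. For bounded non-increasing links and $s$-H\"older alternatives, $0<s\le1$, we prove that the minimax $L^2$ separation rate is $m^{-\gamma}$ up to logarithms, where
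\[
\gamma=\min\Big\{\frac{s}{2s+1},\ \frac{(s+1)(2-D)}{2(s+1)(2-D)+D}\Big\}.
\]
With a complete map the exponent is $s/(2s+1)$. Hence the lack of a map costs at most logarithms if and only if $D\le(2s+2)/(2s+1)$, which is $4/3$ in the Lipschitz case. For arbitrary bounded measurable links we obtain the complete-map exponent when $D\le(2s+2)/(3s+1)$, a range that includes finite unions of curves of finite length. We also find the minimax rate of estimation under an $s$-H\"older link, which changes at the same critical dimension $(2s+2)/(2s+1)$. The procedures are not computationally efficient.
\end{abstract}

\section{Introduction}

Many spatial point patterns are explained by their proximity to something else. Ore deposits are related to faults \citep{Foxall2002}, and cases of a disease to sources of pollution \citep{Stone1988,Diggle1990}. In such studies the covariate is not measured in the field. It is computed from a map, as the distance from each location to the nearest mapped feature.

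The non-parametric way of using a covariate $Z$ is to suppose that the first-order intensity on the observation region $W$ is proportional to
\begin{equation}\label{eq:model}
\lambda(x)=\rho(Z(x)),\qquad x\in W\subset\mathbb R^2,
\end{equation}
for an unknown link $\rho$. Kernel estimators for this model are due to \cite{Guan2008} and \cite{Baddeley2012}, and monotone links go back to \cite{Sager1982} and \cite{Stone1988}. More recently, rates of convergence have been obtained for Bayesian methods \citep{Giordano2023} and for neural networks \citep{Yara2026}.

\cite{Borrajo2017}, see also \cite{Borrajo2024}, asked whether model \eqref{eq:model} is adequate at all. They proposed a test for Poisson processes based on the $L^2$-distance between an estimator that uses only the locations and another that uses only the covariate. Their first application asks whether the distance to faults accounts for the gold deposits of the Murchison area. They observe that the survey may have missed some faults, but their test needs $Z$ to be known exactly. Tests of covariate significance, such as that of \cite{Dvorak2022}, also take the covariates as given.

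The geological hypothesis concerns the true faults, and a test based on the mapped ones may reject it merely because the map is incomplete. To test the hypothesis itself, the fault network has to be treated as a nuisance parameter. This parameter is infinite-dimensional and it enters non-linearly. It cannot be assumed smooth, since faults branch, cross and are often described as fractals.

We know of no optimality theory for this problem. The closest work is of three kinds. Minimax testing theory gives the separation rate $m^{-s/(2s+1)}$ for a simple hypothesis against $s$-smooth alternatives in the plane; see \cite{Ingster1993}, and \cite{IngsterKutoyants2007} and \cite{Fromont2011} for Poisson processes on the line. \cite{Genovese2012} and \cite{Ouillon2011} reconstruct smooth filaments or fault segments from points scattered around them, taking the model for granted. Finally, there are general results on estimating composite functions \citep{Juditsky2009,BaraudBirge2014}. For an $s$-H\"older link and a network of dimension $D$, the usual argument of covering the inner function in the supremum norm gives the estimation rate $m^{-s/(2s+D)}$. This would suggest a loss for every $D>1$.

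In this paper we show that the loss starts later, at
\[
D^*=\frac{2s+2}{2s+1},\qquad 0<s\le1 .
\]
For Poisson processes, bounded non-increasing links and $s$-H\"older alternatives, we determine the minimax separation rate up to logarithms for every $1\le D<2$. It agrees with the rate for a complete map exactly when $D\le D^*$. For networks of finite length we reach the same conclusion with any bounded measurable link, which is the null hypothesis of \cite{Borrajo2017} apart from the bound. We also show that $D^*$ is the critical dimension for estimating the intensity under an $s$-H\"older link.

Section 2 describes the situations that motivate the assumptions. Section 3 defines the test and states the main theorems, which Section 4 illustrates in the Lipschitz case. Section 5 deals with unknown smoothness and with estimation, and Section 6 lists what remains open. The proofs are in the Appendices.

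\section{Motivating examples}

The Murchison data consist of 255 gold deposits and a map of faults. As \cite{Borrajo2017} recall, the faults were inferred from magnetic surveys and from breaks in the rock sequence. If $F_0$ is the mapped network, what is really known is that the true network $F$ contains $F_0$. An unmapped fault changes the covariate at every location that is closer to it than to $F_0$, so the effect of a short omission is not local.

Some limit on the size of $F$ is needed, and geologists usually express it by counting boxes. \cite{Okubo1987} and \cite{Hirata1989} count the boxes or discs of size $r$ needed to cover a fault map. Over the scales available to them the counts behave like $r^{-D}$, with $D$ roughly between $1$ and $1.6$. We use an upper bound of this form as our only assumption on the shape of the network.

The following example shows why the size matters. Suppose that the intensity is raised by a fixed amount within a very small distance $t$ of a fault. Scatter many tiny faults over a patch, more densely in some parts than in others. At scales larger than $t$ the result looks like a smooth trend, as the dots of a halftone print look like shades of grey. A trend with an entirely different cause can thus be imitated by hidden faults. A larger $D$ allows finer dots, which are harder to detect. This construction turns out to be least favourable when $D>D^*$.

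\section{The proposed method}

\subsection{Previous background}

Let $W=[0,1]^2$. We observe a Poisson process $X_1,\dots,X_N$ on $W$ with intensity $m\lambda$, where $m$ is a known scale that tends to infinity. We write $P_\lambda$ for its law, $\ell=\log m$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(W)$.

A number is \emph{dyadic} if it equals $2^{-j}$ for an integer $j\ge0$. For dyadic $r$, let $\cQ_r$ be the usual partition of $W$ into half-open squares of side $r$, closed along the top and right edges of $W$. The mean of a function $f$ on a square $q$ is $f_q$, and $\Pi_rf$ is the function equal to $f_q$ on each $q\in\cQ_r$.

Fix $L\ge1$, $B\ge2$, $H>0$, $0<s\le1$ and $1\le D<2$. Let $\cF_D$ be the class of non-empty compact sets $F\subset W$ such that
\begin{equation}\label{eq:box}
\#\{q\in\cQ_r:\ q\cap F\ne\emptyset\}\le Lr^{-D}\qquad\text{for all dyadic }r .
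\end{equation}
A union of $K$ curves of total length $\Lambda$ belongs to $\cF_1$ if $L\ge4(\Lambda+K)$. The covariate is $d_F(x)=\min_{z\in F}|x-z|$.

Our knowledge of the faults is a non-empty class $\cF\subset\cF_D$. A complete map corresponds to $\cF=\{F\}$, a partial map to $\cF=\{F\in\cF_D:F\supset F_0\}$, and no map to $\cF=\cF_D$. We consider two null hypotheses,
\begin{align*}
\cM(\cF)&=\{\rho\circ d_F:\ F\in\cF,\ \rho:[0,\infty)\to[0,B]\text{ Borel}\},\\
\cM^\downarrow(\cF)&=\{\rho\circ d_F:\ F\in\cF,\ \rho:[0,\infty)\to[0,B]\text{ non-increasing}\}.
\end{align*}
Neither requires the link to be continuous. The alternatives are taken from
\[
\cH_s=\{\lambda:W\to[0,B]:\ |\lambda(x)-\lambda(y)|\le H|x-y|^s\text{ for all }x,y\}.
\]
If $\cM_0$ is one of the two null hypotheses, the minimax risk at separation $\epsilon$ is
\[
\cR_m(\epsilon)=\inf_\Psi\Big\{\sup_{\lambda\in\cM_0}P_\lambda(\Psi=1)+\sup_{\lambda\in\cH_s,\ \mathrm{dist}(\lambda,\cM_0)\ge\epsilon}P_\lambda(\Psi=0)\Big\}.
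\]
The infimum is over all tests, possibly randomised, and the distance is that of $L^2(W)$. We put
\begin{equation}\label{eq:gamma}
\gamma_0=\frac s{2s+1},\qquad
\gamma=\min\Big\{\gamma_0,\ \frac{(s+1)(2-D)}{2(s+1)(2-D)+D}\Big\}.
\end{equation}
The second term decreases in $D$ and equals $\gamma_0$ at $D^*$. So $\gamma=\gamma_0$ if and only if $D\le D^*$.

\subsection{The test}\label{sec:test}

The test has two stages. The first looks for local roughness that no member of $\cH_s$ could have. The second compares a location-only estimator with a finite subset of the model through the $L^2$-distance, in the spirit of \cite{Borrajo2017}. The model as a whole is too large for such a comparison. We will show that a small subset approximates, at the resolution of the estimator, all the members that can pass the first stage.

Let $n=m/\ell^3$, and let $h\le\tau$ be the largest dyadic numbers not exceeding $n^{-1/(2s+1)}$ and $n^{-1/(2s+2)}$, respectively. Let $J=\lceil32\ell\rceil$ and $m'=m/(2J)$. Assign each event at random to one of $2J$ groups. This gives independent Poisson processes with intensity $m'\lambda$. For $q\in\cQ_\delta$, let $\hat\lambda^j_q$ be the number of events of group $j$ in $q$, divided by $m'\delta^2$.

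If $Q$ is a union of squares of $\cQ_\delta$, the roughness of $\lambda$ on $Q$ at scale $\delta$ is
\[
V_\delta(Q)=\delta^2\sum_{q\subset Q}\ \sum_{q'\sim q}(\lambda_q-\lambda_{q'})^2 ,
\]
where $q,q'\in\cQ_\delta$ and $q'\sim q$ means that they share a side. We estimate it by
\[
\hat V_\delta(Q)=\operatorname*{median}_{1\le j\le J}\ \delta^2\sum_{q\subset Q}\sum_{q'\sim q}
(\hat\lambda^j_q-\hat\lambda^j_{q'})(\hat\lambda^{J+j}_q-\hat\lambda^{J+j}_{q'}).
\]
The pattern \emph{passes the first stage} if
\begin{equation}\label{eq:screen}
\hat V_\delta(Q)\le 6H^2\delta^{2s}R^2+\frac{90BR}{m'\delta}
\qquad\text{for all dyadic } 1/m\le\delta\le R\text{ and all }Q\in\cQ_R .
\end{equation}
Scanning over positions and scales \citep{Dumbgen2001} and taking medians over groups \citep{Nemirovsky1983} are standard devices.

Next, let $\cG_\tau$ be a smallest subset of $\cF$ such that every $F\in\cF$ has some $G\in\cG_\tau$ with $\sup_W|d_F^2-d_G^2|\le\tau^2$. Let $\cS$ be the finite set of functions $\varrho\circ d_G$ on $W$, where $G\in\cG_\tau$ and $\varrho$ is constant on each interval $[jh,(j+1)h)$, with values in $[0,B]$ that are multiples of $1/m$. When testing $\cM^\downarrow(\cF)$ we also require $\varrho$ to be non-increasing. In both cases $\cS$ is contained in the null hypothesis.

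Let $\hat\lambda'$ and $\hat\lambda''$ be the histograms on $\cQ_h$ obtained by averaging $\hat\lambda^j_q$ over $j\le J$ and over $j>J$. The statistic is
\begin{equation}\label{eq:T}
T=\min_{\nu\in\cS}\int_W\big(\hat\lambda'(x)-\nu(x)\big)\big(\hat\lambda''(x)-\nu(x)\big)\,dx .
\end{equation}
We reject if the pattern passes the first stage and $T>\ell^7m^{-2\gamma}$. A visibly rough pattern is not rejected, so the test is directed only at alternatives in $\cH_s$.

\subsection{Asymptotic properties and optimality}

The first theorem gives the exponent of the separation rate for distance-decay models in every dimension $1\le D<2$.

\begin{theorem}\label{th:main}
Let the null hypothesis be $\cM^\downarrow(\cF)$, and let $m\to\infty$.
\begin{itemize}
\item[(a)] For every non-empty $\cF\subset\cF_D$ we have $\cR_m(\ell^4m^{-\gamma})\to0$, and the test of Section \ref{sec:test} achieves this.
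\item[(b)] For $\cF=\cF_D$ we have $\cR_m(\ell^{-4}m^{-\gamma})\to1$.
\item[(c)] For $\cF=\{F\}$, with any $F\in\cF_D$, we have $\cR_m(\ell^4m^{-\gamma_0})\to0$ and $\cR_m(\ell^{-4}m^{-\gamma_0})\to1$.
\end{itemize}
In particular, the exponents with no map and with a complete map coincide if and only if $D\le D^*$.
\end{theorem}

Monotonicity can be dropped on a smaller range of dimensions, which always contains $D=1$.

\begin{theorem}\label{th:borel}
Let the null hypothesis be $\cM(\cF)$, and put $D_*=(2s+2)/(3s+1)$. If $D\le D_*$, then for every non-empty $\cF\subset\cF_D$,
\[
\cR_m(\ell^4m^{-\gamma_0})\to0\qquad\text{and}\qquad\cR_m(\ell^{-4}m^{-\gamma_0})\to1,
\]
and the test of Section \ref{sec:test} achieves the first limit. For every $1\le D<2$ and $\cF=\cF_D$, we have $\cR_m(\ell^{-4}m^{-\gamma})\to1$.
\end{theorem}

Both results use the following bound on the size of $\cG_\tau$.

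\begin{theorem}\label{th:entropy}
Let $1<D<2$. There are $c,C>0$, depending only on $D$ and $L$, such that $\log\#\cG_\tau\le C\tau^{-D}$ for every non-empty $\cF\subset\cF_D$ and every dyadic $\tau$. For $\cF=\cF_D$ and small $\tau$, also $\log\#\cG_\tau\ge c\tau^{-D}$.
\end{theorem}

Thus squared distance functions have $\eta$-entropy of order $\eta^{-D/2}$ in the supremum norm. This is the formula of \cite{Bronshtein1976} for convex functions of $D$ variables, now with fractional $D$. The order $\tau^{-D}$ of bits needed to locate $F$ to within $\tau$ is also enough to determine $d_F$ to within $\tau^2/t$ at distance $t$ from $F$.

\section{Illustrative examples}

Take $s=1$. This is a natural choice, since a distance function is Lipschitz and in general no smoother. Then $D^*=4/3$, and for larger $D$ we have $\gamma=(4-2D)/(8-3D)$. Table \ref{tab} gives some values, together with the estimation exponents of Theorem \ref{th:est} below. The critical value falls inside the range of box-counting exponents quoted in Section 2.

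\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccccc}
 & $D=1$ & $D=4/3$ & $D=3/2$ & $D=8/5$ & $D\to2$\\\hline
Testing, complete map & $1/3$ & $1/3$ & $1/3$ & $1/3$ & $1/3$\\
Testing, no map & $1/3$ & $1/3$ & $2/7$ & $1/4$ & $0$\\
Estimation, no map & $1/3$ & $1/3$ & $5/16$ & $3/10$ & $1/4$
\end{tabular}
\caption{Exponents of $1/m$ in the minimax $L^2$ rates for $s=1$. The link is non-increasing for testing and Lipschitz for estimation.}\label{tab}
\end{table}

The case $D=1$ shows the role of the first stage. A member of $\cM^\downarrow(\cF_1)$ cannot be estimated uniformly at a rate better than $m^{-1/4}$, as we check at the end of Appendix \ref{app:ext}. The model can nevertheless be tested at the rate $m^{-1/3}$, up to logarithms.

\section{Extensions}

\subsection{Unknown smoothness}

The choice of bandwidths for testing is raised as an open problem by \cite{Borrajo2017}. Here the bandwidths $h$ and $\tau$ depend on $s$. As in \cite{Spokoiny1996}, this dependence can be removed by combining several tests.

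\begin{corollary}\label{cor:adapt}
Fix $s_0\in(0,1)$. Let the null hypothesis be $\cM^\downarrow(\cF)$ with $\cF\subset\cF_D$, or $\cM(\cF)$ with $\cF\subset\cF_1$. Run the test of Section \ref{sec:test}, with $2H$ in place of $H$, for each smoothness value $s_0+j/\ell\le1$, $j=0,1,\dots$, and reject if any of these tests rejects. The type I error tends to zero uniformly over the null hypothesis. For each $s\in[s_0,1]$, the power tends to one uniformly over the members of $\cH_s$ at distance at least $\ell^4m^{-\gamma}$ from it.
\end{corollary}

\subsection{Estimation of the intensity}

Model \eqref{eq:model} is attractive because it turns a two-dimensional smoothing problem into a one-dimensional one. For $D\le D^*$ this gain survives when the covariate is not observed. Let $\cM^s(\cF_D)$ be the set of $\rho\circ d_F\in\cM(\cF_D)$ with $|\rho(t)-\rho(u)|\le H|t-u|^s$ for all $t,u$. Monotonicity is not assumed.

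\begin{theorem}\label{th:est}
For $0<s\le1$ and $1\le D<2$, as $m\to\infty$,
\[
\inf_{\hat\lambda}\ \sup_{\lambda\in\cM^s(\cF_D)}E_\lambda\|\hat\lambda-\lambda\|^2\ \asymp\ m^{-\frac{2s}{2s+1}}+m^{-\frac{2s+2-D}{2s+2}} .
\]
This is the one-dimensional rate if and only if $D\le D^*$.
\end{theorem}

\section{Concluding remarks}

The hypothesis that a Poisson pattern depends only on the distance to faults can be tested without knowing where the faults are. For bounded non-increasing links and $s$-H\"older alternatives, a map improves the exponent of the separation rate only when the box-counting exponent exceeds $(2s+2)/(2s+1)$. For networks of finite length it does not improve the exponent for arbitrary bounded links either.

Several questions remain open. The testing bounds differ by powers of $\log m$, which we have not tried to optimise. For arbitrary links and $D>D_*$, Theorem \ref{th:borel} gives only a lower bound. For $D>D^*$ the lower bound is proved when there is no map, and a partial map might allow a faster rate. We do not treat $s>1$, faults outside $W$ or non-Poisson processes. Finally, the minimum in \eqref{eq:T} runs over an exponentially large set and the threshold is asymptotic, so a procedure for data analysis has still to be developed.

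\newpage
\appendix

\section{Distance functions and proof of Theorem \ref{th:entropy}}

In the Appendices, the constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $s,D,L,B,H$, and $m$ is large. Sums over scales run over dyadic numbers. We put $\bar D=\max\{D,D^*\}\in[4/3,2)$, so that $\cF_D\subset\cF_{\bar D}$.

\step{Elementary facts}

Let $F\in\cF_D$. By \eqref{eq:box}, for dyadic $t$,
\begin{equation}\label{eq:area}
|\{x\in W:d_F(x)<t\}|\le9Lt^{2-D}.
\end{equation}
Hence $F$ has zero area, and $d_F$ takes on $W$ every value in some interval $[0,c]$. The segment from $x\in W$ to a nearest point of $F$ lies in $W$, and $d_F$ decreases along it at unit speed. We call it a \emph{ray} of $x$. Since $|\nabla d_F|=1$ almost everywhere, the coarea formula \citep{Evans1992} gives, for Borel $U\subset W$ and bounded Borel $g$,
\begin{equation}\label{eq:coarea}
\int_Ug(d_F(x))\,dx=\int_0^\infty g(t)w_U(t)\,dt,
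\end{equation}
where $w_U(t)$ is the one-dimensional Hausdorff measure of $U\cap\{d_F=t\}$.

\begin{lemma}\label{lem:level}
Let $U\subset W$ be a closed axis-parallel rectangle with sides at least $r$. If $U$ contains points $x,y$ with $d_F(x)\ge t+r$ and $d_F(y)\le t-r$, then $w_U(t)\ge r/2$.
\end{lemma}

\begin{proof}
Take squares of side $r/2$ in $U$ containing $x$ and $y$. We have $d_F>t$ on the first and $d_F<t$ on the second. A horizontal chord of $U$ through the first and a vertical chord through the second form a connected set, so one of them meets $\{d_F=t\}$. Thus this level set meets all such horizontal chords or all such vertical chords. One of its coordinate projections therefore has length at least $r/2$.
\end{proof}

We also need some members of $\cF_D$. Let $t\le R$ be dyadic with $R^2\le t^{2-D}$. Then
\begin{equation}\label{eq:patch}
\text{every non-empty }F\subset[0,R)^2\text{ with at most }t^{-D}\text{ points belongs to }\cF_D .
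\end{equation}
Indeed, the count in \eqref{eq:box} is $1$ for $r\ge R$, at most $(R/r)^2\le r^{-D}$ for $t\le r<R$, and at most $t^{-D}$ for $r<t$. Choose $R$ as large as possible and let $\Gamma_t$ be the set of centres of the squares of $\cQ_t$ in $[0,R)^2$. Then $\#\Gamma_t\asymp t^{-D}$, and all non-empty subsets of $\Gamma_t$ belong to $\cF_D$.

\step{Proof of Theorem \ref{th:entropy}}

We attach a code to each $F\in\cF$. Its first part lists the squares of $\cQ_\tau$ that meet $F$. Such a list is built by choosing which of the four children of each occupied square are occupied. So there are at most $\prod_{r>\tau}16^{Lr^{-D}}\le\exp(C\tau^{-D})$ lists.

Call a dyadic square of side at least $\tau$ \emph{clear} if $F$ meets neither it nor any square of the same size that touches it. The maximal clear squares are determined by the list. The parent of such a square $Q$, of side $r$, is not clear. Hence there are at most $Cr^{-D}$ of them with side $r$, and $r\le d_F\le6r$ on the closure of $Q$. If $x_Q$ is the centre of $Q$, the function
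\[
|x-x_Q|^2-d_F(x)^2=\max_{z\in F}\{2(x-x_Q)\cdot(z-x_Q)-|z-x_Q|^2\}
\]
is convex. On $Q$ it is bounded by $Cr^2$ and is $Cr$-Lipschitz. By \cite{Bronshtein1976}, the convex $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$ have $\eta$-entropy at most $C\eta^{-1/2}$ in the supremum norm. After rescaling, $d_F^2$ can be specified to within $\tau^2$ on the four sides of $Q$ by one of $\exp(Cr/\tau)$ choices. These choices form the second part of the code. Since $D>1$, the logarithm of the number of codes is at most
\[
C\tau^{-D}+C\sum_{r\ge\tau}r^{-D}\,\frac r\tau\lesssim\tau^{-D}.
\]

Suppose that $F$ and $G$ have the same code. On the boundary of a maximal clear square $Q$ of side $r$ we have $|d_F-d_G|\le\tau^2/r$. Inside it,
\[
d_F(x)=\min_{y\in\partial Q}\{|x-y|+d_F(y)\},
\]
and the same holds for $G$. So $|d_F-d_G|\le\tau^2/r$ and $|d_F^2-d_G^2|\le12\tau^2$ throughout $Q$. (The fact that such a transform does not increase uniform entropy is used in optimal transport by \citealp{Hundrieser2024}.) Outside the clear squares, $d_F^2$ and $d_G^2$ are at most $8\tau^2$. Replacing $\tau$ by $\tau/4$ and keeping one member of $\cF$ for each code proves the upper bound.

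For the lower bound, the squared distance functions of distinct non-empty subsets of $\Gamma_{2\tau}$ differ by at least $4\tau^2$ at some point. No two of them can share an element of $\cG_\tau$. \qed

\medskip
We will use the approximation in the following form. If $\sup_W|d_F^2-d_G^2|\le\tau^2$, then
\begin{equation}\label{eq:net}
|d_F-d_G|\le\min\Big\{\tau,\ \frac{\tau^2}{d_F+d_G}\Big\}\quad\text{on }W .
\end{equation}

\section{Proof of the upper bounds in Theorems \ref{th:main} and \ref{th:borel}}\label{app:upper}

Put $\varepsilon=n^{-\gamma}$. Since $\gamma\le1/3$, we have $\varepsilon\le\ell m^{-\gamma}$. The exponent $\gamma$ is the second term of \eqref{eq:gamma} evaluated at $\bar D$. From $\bar D\ge D^*$ and Theorem \ref{th:entropy},
\begin{equation}\label{eq:rel}
\begin{gathered}
(2s+1)(2-\bar D)\le2s,\qquad h^{2s}\lesssim\tau^{2s+2-\bar D}\lesssim\varepsilon^2,\\
\log\#\cS\lesssim\tau^{-\bar D}+\ell/h\lesssim\ell n\varepsilon^2 .
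\end{gathered}
\end{equation}
In the \emph{monotone case} the null hypothesis is $\cM^\downarrow(\cF)$. In the \emph{Borel case} it is $\cM(\cF)$ and $D\le D_*$; then $\bar D=D^*$ and $\gamma=\gamma_0$. The main work is the following deterministic statement.

\begin{proposition}\label{prop:key}
In either case, let $\lambda=\rho\circ d_F$ belong to the null hypothesis and satisfy
\begin{equation}\label{eq:S}
V_\delta(Q)\le12H^2\delta^{2s}R^2+\frac{360BR}{m'\delta}
\qquad\text{for all dyadic }1/m\le\delta\le R\text{ and all }Q\in\cQ_R .
\end{equation}
Then $\min_{\nu\in\cS}\|\Pi_h\lambda-\nu\|\lesssim\ell^2\varepsilon$.
\end{proposition}

We prove it in four steps and then deduce the theorems.

\step{Step 1. A local measure of roughness}

For $q\in\cQ_\delta$, let $q^*$ be the union of the squares of $\cQ_\delta$ in the $15\times15$ block centred at $q$. It is a rectangle in $W$. Define a function $e_\delta$, constant on each $q\in\cQ_\delta$, by
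\[
e_\delta=\frac1\delta\sum_{\zeta\le\delta}\Big(\frac\zeta\delta\Big)^{1/2}V_\zeta(q^*)^{1/2}\qquad\text{on }q .
\]
The term $\zeta=\delta$ shows that, on $q$,
\begin{equation}\label{eq:osc}
\sup_{y,z\in q^*}|\Pi_\delta\lambda(y)-\Pi_\delta\lambda(z)|\lesssim e_\delta,
\qquad\text{and so}\qquad|\Pi_\delta\lambda-\Pi_{2\delta}\lambda|\lesssim e_\delta .
\end{equation}
For $Q\in\cQ_R$ with $R\ge\delta$, Minkowski's inequality and the bounded overlap of the $q^*$ give
\[
\|e_\delta\|_{L^2(Q)}\lesssim\sum_{\zeta\le\delta}(\zeta/\delta)^{1/2}\max_{Q'\in\cQ_R}V_\zeta(Q')^{1/2}.
\]
We use \eqref{eq:S} for the $O(\ell)$ scales $\zeta\ge1/m$, and $V_\zeta(Q')\le4B^2R^2$ for the others. Since $m'\asymp m/\ell$ and $n=m/\ell^3$, this yields
\begin{equation}\label{eq:e}
\|e_\delta\|^2_{L^2(Q)}\lesssim\delta^{2s}R^2+\frac R{n\delta},
\qquad\text{and, taking $R=\delta$,}\qquad
\sup_We_\delta\lesssim\delta^s+\frac1{\sqrt n\,\delta}.
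\end{equation}
The last bound is $\lesssim\delta^s$ when $\delta\ge\tau$.

For dyadic $h\le\delta\le\tau\le t$ we also have
\begin{equation}\label{eq:tube}
\int_{\{d_F\le5t\}}e_\delta^2\lesssim\delta^{2s}t^{2-\bar D}+\varepsilon^2 .
\end{equation}
To see this, choose a dyadic $R\ge t$ with $R\asymp\max\{t,(n\delta^{2s+1})^{-1}\}$, which is possible because $\delta\ge h$. The set $\{d_F\le5t\}$ is covered by $CR^{-\bar D}$ squares of $\cQ_R$, and by \eqref{eq:e} each contributes at most $C\delta^{2s}R^2$. The integral is therefore at most a constant times
\[
\delta^{2s}t^{2-\bar D}+\delta^{2s}(n\delta^{2s+1})^{-(2-\bar D)} .
\]
By \eqref{eq:rel} the second term is non-decreasing in $\delta$. At $\delta=\tau$ it has order $\tau^{2s+2-\bar D}\lesssim\varepsilon^2$.

\step{Step 2. Spatial averages and averages of the link}

Write $\rho_I$ for the mean of $\rho$ on an interval $I$.

\begin{lemma}\label{lem:avg}
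Let $x\in W$ and $u=d_F(x)$, and let $\delta$ be dyadic. If $I\subset[\max\{\delta/4,u-5\delta\},\,u-\delta/4]$ is an interval of length at least $\delta/4$, then $|\rho_I-\Pi_\delta\lambda(x)|\lesssim e_\delta(x)$.
\end{lemma}

\begin{proof}
Let $x\in q\in\cQ_\delta$, let $U$ be the closure of $q^*$, and put $w=w_U$. A ray of $x$ contains a point $y\in U$ with $d_F(y)=\max\{0,u-6\delta\}$. Lemma \ref{lem:level} gives $w\ge\delta/8$ on $I$.

We next bound the variation of $w$. Let $g=d_F^2$ and let $g_\eta$ be its mollification at a small scale $\eta$. Since $|\cdot|^2-g$ is convex, $\Delta g_\eta\le4$. Moreover $|\nabla g_\eta|\lesssim u$ on $U$, because $u\ge\delta/2$. By the divergence theorem,
\[
\int_U|\Delta g_\eta|\le8|U|-\int_U\Delta g_\eta\lesssim\delta u .
\]
For $\phi\in C^1_c(\mathbb R)$, formula \eqref{eq:coarea} and integration by parts now give
\[
2\Big|\int\phi'(t)\,t\,w(t)\,dt\Big|
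=\lim_{\eta\to0}\Big|\int_U\nabla(\phi\circ d_F)\cdot\nabla g_\eta\Big|\lesssim\delta u\,\sup|\phi| .
\]
So, after a change on a null set, the compactly supported function $tw(t)$ has total variation and supremum at most $C\delta u$. On the $\delta/8$-neighbourhood $I^+$ of $I$ we have $t\asymp u$. Hence $w$ has variation and supremum at most $C\delta$ on $I^+$. It follows that $\kappa=1_I/(|I|w)$ has variation and supremum at most $C\delta^{-2}$.

Let $\psi=1_U\,\kappa\circ d_F\ge0$. By \eqref{eq:coarea}, $\int\psi=1$ and $\int\psi\lambda=\rho_I$. Mollifying $\kappa$ and using \eqref{eq:coarea} again, the total variation of $\psi$ in the interior of $U$ is at most $\sup_{I^+}w$ times that of $\kappa$, and so at most $C/\delta$. For $\zeta\le\delta$, the Poincar\'e inequality on each square of $\cQ_\zeta$ in $U$ gives $\|\psi-\Pi_\zeta\psi\|_{L^1}\lesssim\zeta/\delta$. Hence $\|\psi-\Pi_\zeta\psi\|^2\lesssim\zeta\delta^{-3}$. Finally,
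\[
\rho_I-\Pi_\delta\lambda(x)=\int\psi\,\{\Pi_\delta\lambda-\Pi_\delta\lambda(x)\}
+\sum_{\zeta<\delta}\langle\psi-\Pi_{2\zeta}\psi,\ \Pi_\zeta\lambda-\Pi_{2\zeta}\lambda\rangle .
\]
The first term is $O(e_\delta(x))$ by \eqref{eq:osc}. So is the sum, by the Cauchy--Schwarz inequality and the bound $\|\Pi_\zeta\lambda-\Pi_{2\zeta}\lambda\|^2_{L^2(U)}\lesssim V_\zeta(q^*)$.
\end{proof}

For dyadic $t$ let $a_t=\rho_{[t/4,t/2]}$. Lemma \ref{lem:avg} with $\delta=t$ gives
\begin{equation}\label{eq:band}
|a_t-\Pi_t\lambda|\lesssim e_t\qquad\text{on }\{t\le d_F\le2t\}.
\end{equation}
For $t\le c$ there is a point with $d_F=2t$. Applying \eqref{eq:band} there for $t$ and for $2t$, and using \eqref{eq:osc} and \eqref{eq:e}, we get
\begin{equation}\label{eq:at}
|a_t-a_{2t}|\lesssim t^s+\frac1{\sqrt n\,t}.
\end{equation}

\step{Step 3. The zone near the faults}

Let $W_0=\{x\in W:d_F(x)\le5\tau\}$. We show that
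\begin{equation}\label{eq:near}
\|\Pi_h\lambda-a_{4\tau}\|_{L^2(W_0)}\lesssim\ell^2\varepsilon .
\end{equation}
By \eqref{eq:osc}, \eqref{eq:tube} and \eqref{eq:rel}, $\|\Pi_h\lambda-\Pi_\tau\lambda\|_{L^2(W_0)}\lesssim\ell\varepsilon$. So it is enough to treat $\Pi_\tau\lambda$.

Put $(\beta,D')=(2s+1,\bar D)$ in the monotone case and $(\beta,D')=(s,D_*)$ in the Borel case. For dyadic $R\ge\tau$, let $t_R$ be the largest dyadic number not exceeding $\tau(\tau/R)^\beta$. Let $R_*$ be the smallest dyadic $R\ge\tau$ with $18L\,t_R^{2-D'}<R^2$. Then
\[
R_*\asymp\tau^{(1+\beta)(2-D')/\{2+\beta(2-D')\}},
\]
and substituting the values of $\beta$ and $D'$ gives $R_*^{s+1}\asymp\varepsilon$ in both cases. In particular $R_*\to0$.

Fix a dyadic $R\in[\tau,R_*]$. We call $Q\in\cQ_R$
\begin{itemize}
\item \emph{inner} if $d_F<2R$ on $Q$;
\item a \emph{rim square} if it contains a point with $2R\le d_F\le7R$;
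\item \emph{crowded} if $d_F<t_R$ on more than half of $Q$.
\end{itemize}
Every square that meets $W_0$ is inner or a rim square. By \eqref{eq:area}, the crowded squares have total area at most $18L\,t_R^{2-D'}$, and there are none when $R=R_*$. In both cases $t_R\gtrsim(nR^{2s+1})^{-1}$. Hence \eqref{eq:osc} and \eqref{eq:e} give, for $Q\in\cQ_R$ and $t_R/16\le t\le R$,
\begin{equation}\label{eq:flat}
\|e_t\|_{L^2(Q)}+\|\Pi_t\lambda-\lambda_Q\|_{L^2(Q)}\lesssim R^{s+1}+\Big(\frac R{nt}\Big)^{1/2}\lesssim R^{s+1}.
\end{equation}
With $\eta=C_1\ell^{1/2}R^s$ and $C_1$ large enough, the following four statements hold.

\begin{itemize}
\item[(i)] \emph{Adjacent squares of $\cQ_R$ have $|\lambda_Q-\lambda_{Q'}|\le\eta$. Also $|\Pi_\tau\lambda-\Pi_R\lambda|\le\eta$ and $|a_R-a_{4\tau}|\le\eta$.} This follows from \eqref{eq:osc}, \eqref{eq:e} and \eqref{eq:at}.

\item[(ii)] \emph{A rim square has $|\lambda_Q-a_R|\le\eta$.} Following a ray, we find a point of $Q^*$ with $d_F=R$. We apply \eqref{eq:band} there, and then \eqref{eq:osc} and \eqref{eq:e}.

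\item[(iii)] \emph{Let $v$ be $t_R$ or $t_R/8$. If $Q$ is inner and $d_F\ge v$ on at least half of $Q$, then $|\lambda_Q-a_t|\le\eta$ for some dyadic $t\in[v,R]$.} One of the $O(\ell)$ sets $Q\cap\{t\le d_F<2t\}$, $v\le t\le R$, has area at least $cR^2/\ell$. By \eqref{eq:band} and \eqref{eq:flat}, the constant $a_t-\lambda_Q$ has $L^2$ norm $O(R^{s+1})$ on that set.

\item[(iv)] \emph{In the monotone case, if $d_F<t_R/8$ on more than half of $Q$, then $\lambda_Q\ge a_{t_R}-\eta$.} A square of side $t_R/16$ that meets $\{d_F<t_R/8\}$ lies in $\{d_F<t_R/4\}$, where $\lambda\ge a_{t_R}$. Thus $\Pi_{t_R/16}\lambda\ge a_{t_R}$ on half of $Q$, and \eqref{eq:flat} applies.
\end{itemize}

We claim that an inner square $Q_0$ that is not crowded satisfies
\begin{equation}\label{eq:claim}
|\lambda_{Q_0}-a_R|\lesssim\ell\eta .
\end{equation}
By (iii), $|\lambda_{Q_0}-a_t|\le\eta$ for some $t\in[t_R,R]$. In the Borel case, \eqref{eq:at} gives $|a_t-a_R|\lesssim R^s+(\sqrt n\,t_R)^{-1}\lesssim R^s$, and the claim follows.

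In the monotone case $a_R\le a_t\le a_{t_R}$, so $a_R-\eta\le\lambda_{Q_0}\le a_{t_R}+\eta$. By \eqref{eq:area}, not all squares are inner. Take a chain of adjacent squares $Q_0,\dots,Q_k$ in which only $Q_k$ fails to be inner. Then $Q_k$ is a rim square, so $\lambda_{Q_k}\le a_R+\eta$. Let $z\in[a_R+\eta,\ \lambda_{Q_0}-4\eta]$, and let $i$ be the last index with $\lambda_{Q_i}>z$. Then $i<k$, and by (i),
\[
z<\lambda_{Q_i}\le z+\eta\le a_{t_R}-2\eta .
\]
By (iv), $d_F\ge t_R/8$ on at least half of $Q_i$. By (iii), $z$ is within $2\eta$ of one of the $O(\ell)$ numbers $a_t$ with $t_R/8\le t\le R$. The interval of such $z$ therefore has length $O(\ell\eta)$, which proves \eqref{eq:claim}.

By (i), (ii) and \eqref{eq:claim}, the set $\{x\in W_0:|\Pi_\tau\lambda(x)-a_{4\tau}|>C\ell^{3/2}R^s\}$ lies in the union of the crowded squares of $\cQ_R$. It has area $O(t_R^{2-D'})$, and it is empty for $R=R_*$. Hence
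\[
\|\Pi_\tau\lambda-a_{4\tau}\|^2_{L^2(W_0)}\lesssim\ell^3\Big(\tau^{2s}|W_0|+\sum_{\tau\le R<R_*}R^{2s}t_R^{2-D'}\Big).
\]
Here $\tau^{2s}|W_0|\lesssim\varepsilon^2$ by \eqref{eq:area} and \eqref{eq:rel}. Since $\beta(2-D')\le2s$, each of the $O(\ell)$ terms of the sum is $\lesssim R_*^{2s}t_{R_*}^{2-D'}\le R_*^{2s+2}\asymp\varepsilon^2$. This proves \eqref{eq:near}.

\step{Step 4. The approximating function}

Take $G\in\cG_\tau$ satisfying \eqref{eq:net}. For $t\ge4\tau$, let $\delta(t)$ be the smallest dyadic number that is at least $\max\{h,4\tau^2/t\}$. It is non-increasing in $t$, and $\delta(4\tau)=\tau$. For $t\ge0$ put
\[
t'=\max\{4\tau,\ h\lfloor t/h\rfloor\},\qquad I(t)=[\,t'-3\delta(t'),\ t'-2\delta(t')\,],\qquad\tilde\rho(t)=\rho_{I(t)} .
\]
The function $\tilde\rho$ is constant on each $[jh,(j+1)h)$. Both endpoints of $I(t)$ are non-decreasing in $t$, so $\tilde\rho$ is non-increasing if $\rho$ is. Rounding $\tilde\rho$ down to multiples of $1/m$ therefore turns $\tilde\rho\circ d_G$ into a member of $\cS$, with an error of at most $1/m$.

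If $d_G(x)<4\tau$, then $x\in W_0$ and $\tilde\rho(d_G(x))=a_{4\tau}$. These points are covered by \eqref{eq:near}.

If $t=d_G(x)\ge4\tau$, then \eqref{eq:net} gives $t'-\delta(t')\le d_F(x)\le t'+2\delta(t')$. Lemma \ref{lem:avg} applies with $\delta=\delta(t')$ and $I=I(t)$. Together with \eqref{eq:osc}, it shows that for dyadic $v\ge4\tau$,
\[
|\Pi_h\lambda-\tilde\rho\circ d_G|\lesssim\sum_{h\le\delta\le\delta(v)}e_\delta\qquad\text{on }\{v\le d_G<2v\}.
\]
This set lies in $\{d_F\le5v\}$. By \eqref{eq:tube}, the $L^2$ norm of the sum on it is at most a constant times
\[
\delta(v)^sv^{1-\bar D/2}+\ell\varepsilon\ \lesssim\ h^s+(\tau^2/v)^sv^{1-\bar D/2}+\ell\varepsilon\ \lesssim\ \ell\varepsilon .
\]
The last step uses $1-\bar D/2\le s$ and \eqref{eq:rel}. There are $O(\ell)$ values of $v$, so the norm on $\{d_G\ge4\tau\}$ is $O(\ell^{3/2}\varepsilon)$. This completes the proof of Proposition \ref{prop:key}. \qed

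\step{Error probabilities}

Now let $\lambda:W\to[0,B]$ be any Borel function. Fix $\delta\le R$ and $Q\in\cQ_R$. In the coordinates $\theta_q=\delta\lambda_q$ we have $V_\delta(Q)=\theta^\top M\theta$. The matrix $M$ is positive semi-definite, with norm at most $16$ and trace at most $8R^2/\delta^2$. The estimators $\delta\hat\lambda^j_q$ are independent and unbiased, with variances at most $b=B/m'$. Each of the $J$ terms in the median is therefore unbiased, with variance at most $32bV_\delta(Q)+128b^2R^2/\delta^2$. By Chebyshev's inequality, with probability at least $3/4$ it differs from $V_\delta(Q)$ by at most $V_\delta(Q)/2+90bR/\delta$. By Hoeffding's inequality,
\begin{equation}\label{eq:ev1}
|\hat V_\delta(Q)-V_\delta(Q)|\le\frac12V_\delta(Q)+\frac{90BR}{m'\delta}
\end{equation}
with probability at least $1-e^{-J/8}\ge1-m^{-4}$. There are at most $2m^2$ pairs $(\delta,Q)$ in \eqref{eq:screen}. So \eqref{eq:ev1} holds for all of them with probability at least $1-2m^{-2}$.

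Put $\mathbb G(u)=m^{-1}\sum_iu(X_i)-\int u\lambda$. If $|u|\le B$ and $x>0$, Bernstein's inequality for Poisson processes \citep{Reynaud2003} shows that, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:bern}
|\mathbb G(u)|\le\|u\|\sqrt{\frac{2Bx}m}+\frac{Bx}{3m}\le\frac{\|u\|^2}4+\frac{3Bx}m .
\end{equation}
Let $\xi'=\hat\lambda'-\Pi_h\lambda$ and $\xi''=\hat\lambda''-\Pi_h\lambda$. The integral in \eqref{eq:T} equals
\[
T_\nu=\|\Pi_h\lambda-\nu\|^2+2\,\mathbb G(\Pi_h\lambda-\Pi_h\nu)+\langle\xi',\xi''\rangle .
\]
We have $E\langle\xi',\xi''\rangle^2\le4B^2/(mh)^2\lesssim\ell^{-6}\varepsilon^4$. Apply Chebyshev's inequality to this term, and \eqref{eq:bern} with $x=\ell+\log\#\cS$ to the middle one. By \eqref{eq:rel}, with probability $1-O(\ell^{-6})$,
\begin{equation}\label{eq:ev2}
\big|T_\nu-\|\Pi_h\lambda-\nu\|^2\big|\le\frac12\|\Pi_h\lambda-\nu\|^2+\varepsilon^2\qquad\text{for all }\nu\in\cS .
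\end{equation}

Suppose that \eqref{eq:ev1} and \eqref{eq:ev2} hold. If $\lambda$ belongs to the null hypothesis and the pattern passes the first stage, then \eqref{eq:S} holds. Proposition \ref{prop:key} gives $T\lesssim\ell^4\varepsilon^2\le\ell^6m^{-2\gamma}$, so the test does not reject.

If $\lambda\in\cH_s$, then $V_\delta(Q)\le4H^2\delta^{2s}R^2$, so the pattern passes the first stage. Moreover $\|\lambda-\Pi_h\lambda\|\lesssim h^s\lesssim\varepsilon$. If $\lambda$ is also at distance at least $c\ell^4m^{-\gamma}$ from the null hypothesis, for any fixed $c>0$, then $T\gtrsim\ell^8m^{-2\gamma}$ and the test rejects.

Both error probabilities are thus $O(\ell^{-6})$, uniformly. This proves Theorem \ref{th:main}(a) and the first limit in Theorem \ref{th:borel}.

\step{A complete map}

Let $\cF=\{F\}$, and take $\gamma=\gamma_0$ in the threshold and in $\varepsilon$. By \eqref{eq:coarea}, $W$ can be divided into $h^{-2}$ consecutive bands of values of $d_F$, each of area $h^2$. Averaging a member of $\cM^\downarrow(\cF)$ over these bands changes it by at most $Bh$ in $L^2$. Uniformly bounded monotone functions have $\eta$-entropy $O(1/\eta)$ in $L^2$ of any probability measure \citep[Theorem 2.7.5]{VdV1996}. So $\cM^\downarrow(\cF)$ contains a $Ch$-net $\cS$ of functions constant on the bands, with $\log\#\cS\lesssim1/h$.

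Let $\Pi$ be the orthogonal projection onto the span of the indicators of the bands and of the squares of $\cQ_h$. Its rank is at most $2h^{-2}$, and $\|\lambda-\Pi\lambda\|\lesssim h^s$ under both hypotheses. Omit the first stage, and replace the two histograms by the unbiased projection estimators of $\Pi\lambda$ from the two halves of the data. With $\xi',\xi''$ now denoting their errors,
\[
T_\nu=\|\Pi\lambda-\nu\|^2+2\mathbb G(\lambda-\nu)+2\mathbb G(\Pi\lambda-\lambda)+\langle\xi',\xi''\rangle .
\]
The last two terms do not depend on $\nu$, and their second moments are $O(h^{2s}/m+(mh)^{-2})=o(\varepsilon^4)$. By \eqref{eq:bern}, with probability tending to one, $|T_\nu-\|\lambda-\nu\|^2|\le\|\lambda-\nu\|^2/2+C\varepsilon^2$ for all $\nu\in\cS$. The first limit in Theorem \ref{th:main}(c) follows as above. \qed

\section{Proof of the lower bounds in Theorems \ref{th:main} and \ref{th:borel}}

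In both constructions below, the null intensities lie in $\cM^\downarrow(\cF)$ and the alternatives are far from the larger class $\cM(\cF_D)$. Each construction therefore serves for both theorems.

We use the second moment method of \cite{Ingster1993}. Let $\lambda\ge1$ be bounded, let $\mu$ be a bounded random intensity with an independent copy $\mu'$, and put $\bar P=EP_\mu$. Then
\begin{equation}\label{eq:chi}
E_\lambda\Big(\frac{d\bar P}{dP_\lambda}\Big)^2=E\exp\Big\{m\int_W\frac{(\mu-\lambda)(\mu'-\lambda)}\lambda\Big\}.
\end{equation}
If this tends to one, the total variation distance between $\bar P$ and $P_\lambda$ tends to zero. If in addition $\lambda$ belongs to one hypothesis, and $\mu$ belongs to the other with probability tending to one, then the minimax risk tends to one.

For $q\in\cQ_r$, let $x_q$ be its centre and $q^\circ$ the closed concentric square of side $r/2$. Let $\phi_q$ be translates of one $(C/r)$-Lipschitz function with values in $[0,1]$, vanishing outside $q$ and equal to $1$ on the concentric square of side $3r/4$. A \emph{grid interval} is an interval $[j,j+1)\,r/1024$ with $j$ an integer. Lemma \ref{lem:level}, applied to $x_q$ and the point at distance $r/64$ along its ray, shows that
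\begin{equation}\label{eq:cell}
d_F(x_q)\ge\frac r{64}\quad\Longrightarrow\quad w_{q^\circ}(v)\ge\frac r{512}\ \text{ whenever }\ \Big|v-d_F(x_q)+\frac r{128}\Big|\le\frac r{256}.
\end{equation}

\step{The exponent $\gamma_0$, for any non-empty $\cF\subset\cF_D$}

Take a dyadic $r\asymp m^{-1/(2s+1)}$ and $A=r^s/\ell$. With independent symmetric signs $\sigma_q$, let
\[
\mu_\sigma=1+A\sum_{q\in\cQ_r}\sigma_q\phi_q .
\]
Then $\mu_\sigma\in\cH_s$, and $\lambda=1$ belongs to the null hypothesis. The quantity \eqref{eq:chi} is at most $\cosh(mA^2r^2)^{r^{-2}}\le\exp(m^2A^4r^2)$, which tends to one. It remains to show that $\mu_\sigma$ is far from $\cM(\cF_D)$ for most $\sigma$.

Suppose that $\|\mu_\sigma-\rho\circ d_F\|\le2^{-12}A$ for some $F\in\cF_D$ and Borel $\rho$. By Theorem \ref{th:entropy} and \eqref{eq:net}, there is $G$ with $|d_F-d_G|\le r/1024$ in a fixed family of $\exp(Cr^{-\bar D})$ sets. Let $I_q$ be the grid interval containing $\max\{0,d_G(x_q)-r/128\}$. For each grid interval $I\subset[0,2]$, put $\pi(I)=1$ if $\rho\ge1$ on at least half of $I$, and $\pi(I)=-1$ otherwise.

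All but $O(r^{-D})$ squares have $d_F(x_q)\ge r/64$. For these, \eqref{eq:cell} gives $w_{q^\circ}\ge r/512$ on $I_q$. If also $\sigma_q\ne\pi(I_q)$, then by \eqref{eq:coarea},
\[
\int_{q^\circ}(\mu_\sigma-\rho\circ d_F)^2\ge A^2\cdot\frac r{2048}\cdot\frac r{512}=2^{-20}A^2r^2 .
\]
This can happen for at most $r^{-2}/16$ squares. So $\sigma$ differs from the pattern $(\pi(I_q))_q$ in at most $r^{-2}/4$ places. There are at most $\exp(Cr^{-\bar D})$ such patterns. By Hoeffding's inequality, the probability that $\sigma$ is this close to one of them is at most $\exp(Cr^{-\bar D}-r^{-2}/8)\to0$.

Hence $\cR_m(\ell^{-4}m^{-\gamma_0})\to1$ for every non-empty $\cF\subset\cF_D$. This proves all the lower bounds with exponent $\gamma_0$, including those with exponent $\gamma$ when $D\le D^*$.

\step{The exponent $\gamma$, for $\cF=\cF_D$ and $D>D^*$}

Take dyadic $R$ and $t$ with
\[
R\asymp m^{-\frac{2-D}{2(s+1)(2-D)+D}},\qquad t\asymp R^{2/(2-D)},\qquad2R^2\le t^{2-D}.
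\]
Then $R^{s+1}\asymp m^{-\gamma}$ and $mR^{2s+1}t\asymp1$. Let $k\asymp\ell$ be a power of two and put $r=R/k$. Since $t\lesssim R^2$, we have $t\le r/8$. Let $q_1,\dots,q_{k^2}$ be the squares of $\cQ_r$ in $[0,R)^2$, and put
\[
p=\sum_{i=1}^{k^2}\frac i{k^2}\,\phi_{q_i},\qquad A=c_0r^s,
\]
where $c_0$ is a small constant. Let $\Phi$ be a Poisson process with intensity $t^{-2}p$. Its points play the role of hidden faults. With $d_\emptyset=\infty$, define
\[
\mu=1+A\,1_{\{d_\Phi\le t\}},\qquad
\lambda(x)=E\mu(x)=1+A\Big[1-\exp\Big\{-t^{-2}\int_{|y-x|\le t}p(y)\,dy\Big\}\Big].
\]

The expected size of $\Phi$ tends to infinity and is at most $R^2/t^2\le t^{-D}/2$. By \eqref{eq:patch}, $\mu\in\cM^\downarrow(\cF_D)$ with probability tending to one. The function $\lambda$ takes values in $[1,1+A]$ and is $(CA/r)$-Lipschitz, so $\lambda\in\cH_s$ if $c_0$ is small.

To bound \eqref{eq:chi}, write its exponent as a sum of contributions from the squares of $\cQ_t$. Each has mean zero and is bounded by $mA^2t^2$, and all but $C(R/t)^2$ of them vanish identically. Each depends only on the points of $\Phi$ and of its copy in the concentric square of side $3t$. They can therefore be split into nine families of independent variables. H\"older's inequality and Hoeffding's lemma bound \eqref{eq:chi} by
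\[
\exp\{C(R/t)^2(mA^2t^2)^2\}\le\exp\{Ck^{-4s}(mR^{2s+1}t)^2\}\longrightarrow1 .
\]

It remains to bound from below the distance between $\lambda$ and an arbitrary $\rho\circ d_F\in\cM(\cF_D)$. On $q_i^\circ$ the function $\lambda$ equals the constant $b_i=1+A(1-e^{-\pi i/k^2})$. These $k^2$ values differ pairwise by at least some $\omega\asymp A/k^2$. We construct a family $\mathcal I$ of $O(k+\ell)$ intervals such that, for each $i$, some $I_i\in\mathcal I$ satisfies
\begin{equation}\label{eq:Ii}
w_{q_i^\circ}\ge\frac{cr^2}{\ell\,|I_i|}\qquad\text{on }I_i .
\end{equation}

If $d_F(x_{q_i})\ge r/64$, let $I_i$ be the grid interval containing $d_F(x_{q_i})-r/128$, and use \eqref{eq:cell}. The numbers $d_F(x_{q_i})$ differ by at most $2R$, so only $O(k)$ intervals arise in this way.

Otherwise $d_F<r/32$ on the disc of radius $r/64$ around $x_{q_i}$. By \eqref{eq:area}, $d_F\ge m^{-C}$ on at least half of this disc, for a suitable $C$. So there is a dyadic $v\in[m^{-C}/2,\,r/32]$ such that $v\le d_F<2v$ on a part of the disc with area at least $cr^2/\ell$. That part contains at least $cr^2/(\ell v^2)$ points at mutual distances at least $6v$. The squares of side $4v$ centred at these points are disjoint and lie in $q_i^\circ$, and each contains a point of $F$. By Lemma \ref{lem:level}, each contributes at least $v/8$ to $w_{q_i^\circ}$ throughout $I_i=[v/4,v/2]$. This gives \eqref{eq:Ii}, and only $O(\ell)$ intervals arise in this way.

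The sets $\{u:|\rho(u)-b_i|<\omega/2\}$ are disjoint, so at most one of them fills more than half of a given interval. Since $\#\mathcal I\le k^2/2$ for large $m$, there are at least $k^2/2$ indices $i$ for which $|\rho-b_i|\ge\omega/2$ on at least half of $I_i$. By \eqref{eq:coarea} and \eqref{eq:Ii},
\[
\|\lambda-\rho\circ d_F\|^2\gtrsim\frac{k^2\omega^2r^2}\ell\asymp R^{2s+2}\ell^{-2s-5}\gtrsim\ell^{-7}m^{-2\gamma}.
\]
For large $m$ this exceeds $(\ell^{-4}m^{-\gamma})^2$. The proofs of Theorems \ref{th:main} and \ref{th:borel} are complete. \qed

\section{Proofs of Corollary \ref{cor:adapt} and Theorem \ref{th:est}}\label{app:ext}

\step{Proof of Corollary \ref{cor:adapt}}

The constants in Appendix \ref{app:upper} depend on $s$ only through geometric series and bounded exponents, so they are uniform over $s\in[s_0,1]$. There are $O(\ell)$ tests, each with type I error $O(\ell^{-6})$. Given $s$, let $s'$ be the largest grid value not exceeding it. A member of $\cH_s$ is $s'$-H\"older with constant $2H$. Since $\gamma$ is Lipschitz in $s$ and $s-s'\le1/\ell$, the values of $m^{-\gamma}$ at $s$ and at $s'$ differ by a bounded factor. The power bound of Appendix \ref{app:upper} allows for such a factor. \qed

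\step{Proof of Theorem \ref{th:est}}

Take now a dyadic $\tau\asymp m^{-1/(2s+2)}$. Since $2-\bar D<2s$, \eqref{eq:area} and \eqref{eq:net} show that every $F\in\cF_D$ has some $G\in\cG_\tau$ with
\[
\int_W|d_F-d_G|^{2s}\lesssim\sum_{t\ge\tau}(\tau^2/t)^{2s}t^{2-\bar D}\lesssim\tau^{2s+2-\bar D}.
\]
By the classical entropy bound for H\"older balls \citep[Theorem 2.7.1]{VdV1996}, the links restricted to $[0,2]$ have a uniform $m^{-\gamma_0}$-net whose log-cardinality is $O(m^{1/(2s+1)})$. Composing the two nets gives a finite set $\cS'\subset\cM^s(\cF_D)$ such that, for every $\lambda\in\cM^s(\cF_D)$,
\[
\min_{\nu\in\cS'}\|\lambda-\nu\|^2+\frac{\log\#\cS'}m\lesssim m^{-2\gamma_0}+m^{-\frac{2s+2-\bar D}{2s+2}} .
\]
The right-hand side has the order stated in the theorem. Let $\hat\lambda$ minimise $\|\nu\|^2-2m^{-1}\sum_i\nu(X_i)$ over $\cS'$. Up to a term free of $\nu$, this criterion equals $\|\nu-\lambda\|^2-2\mathbb G(\nu-\lambda)$. By \eqref{eq:bern}, with probability at least $1-2e^{-x}$,
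\[
\|\hat\lambda-\lambda\|^2\le3\min_{\nu\in\cS'}\|\lambda-\nu\|^2+\frac{24B(x+\log\#\cS')}m .
\]
Integrating over $x$ gives the upper bound.

For the lower bound we use the following consequence of Assouad's lemma \citep[Theorem 2.12]{Tsybakov2009}. Suppose that a model contains $f_0+\sum_{j=1}^K\theta_jf_j$ for all $\theta\in\{0,1\}^K$, where $f_0\ge1$ and the $f_j\ge0$ have disjoint supports up to null sets, with $\|f_j\|^2\asymp1/m$. Neighbouring laws then have Kullback--Leibler divergence at most $m\|f_j\|^2=O(1)$, so the minimax squared error is $\gtrsim K/m$.

First let $F$ be the left edge of $W$, so that $d_F(x)=x_1$. Use links made of $K\asymp m^{1/(2s+1)}$ bumps of width $1/K$ and height $cK^{-s}$ above the constant $1$. This gives the first term.

Next let $\rho(t)=1+c(\tau/2-t)_+^s$, and let $F$ range over the subsets of $\Gamma_\tau$ that contain one fixed point. Each further point adds a bump with squared norm of order $\tau^{2s+2}\asymp1/m$, and $K\asymp\tau^{-D}$. This gives the second term. \qed

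\medskip
The last construction also applies with $\tau\asymp m^{-1/2}$ and $\rho=1+1_{[0,\tau/2)}$. It shows that the minimax squared error over $\cM^\downarrow(\cF_D)$ is at least $cm^{-(2-D)/2}$. For $D=1$ this is the bound quoted in Section 4.

\makeatletter
\par\bigskip\noindent\textbf{Additional reference}
\renewcommand{\bibsection}{}
\makeatother
\end{document}
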